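# Disjoint Covers of Query Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cover of a join result is a minimal subset from which the whole result can be recovered, given a decomposition of the query. We ask how many pairwise disjoint covers a result contains. The degree of a tuple over a bag of the decomposition is the number of result tuples that extend it, and the minimum degree is an obvious upper bound.

We show that, for natural join queries and decompositions with at most $m\ge 2$ bags, the number of disjoint covers guaranteed by minimum degree at least $\delta\ge4$ is
$$\Theta\!\left(\frac{\delta}{(\log\min\{m,\log\delta\})^{1/3}}\right).$$
In particular, there are always $\Omega(\delta/(\log\log\delta)^{1/3})$ disjoint covers, however large the query and the database are. Acyclic queries over relations of arity at most two attain the bound. The optimal guarantee for general hypergraphs is about $\delta/\ln m$, which is trivial once $m$ is exponential in $\delta$. If all degrees equal $\delta$, the result can be partitioned into exactly $\delta$ covers.

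## 1 Introduction

This paper studies how many times over a join result contains a lossless copy of itself. Kara and Olteanu [10] introduced *covers*: minimal subsets of a query result that keep its projections onto the bags of a decomposition. Joining these projections restores the result. They observed that a result can have exponentially many covers. We ask how many of them can be pairwise disjoint.

The question arises whenever a result is divided into parts. If the result is sharded over $p$ servers and each shard contains a cover, then no tuple is stored twice, and yet any one server can rebuild all other shards. If the parts are folds or batches for learning over the join, then each part exhibits every bag tuple that occurs in the data.

There is one evident obstacle. A bag tuple that occurs in only $\delta$ result tuples permits at most $\delta$ disjoint covers. For arbitrary relations this is far from the only obstacle: every bag tuple may occur $\delta$ times while no two covers are disjoint. We show that for join results it is nearly the only one. The worst-case loss is a factor $\Theta((\log\log\delta)^{1/3})$, independently of the query and the data.

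**The contributions** are as follows.

- Section 3 defines the problem and states tight bounds in terms of the minimum degree and the number of bags. It also shows that nothing is lost when all degrees are equal.
- Section 4 constructs the disjoint covers. It refines partial result tuples step by step and distributes colours among them by dependent rounding. The rounding errors split into a part with small sum and a part with small variance. The trade-off between the two gives the exponent $1/3$.
- Section 5 constructs acyclic queries and databases that match the bound.

The query is not assumed fixed, and all hidden constants are absolute. The results are combinatorial, and we make no claim about running time. Proofs are in the appendix.

**Related work.** Three lines of work are relevant: decompositions of hypergraphs into covers, rounding of flows of tokens, and small witnesses in databases.

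Covers are the minimal edge covers of a hypergraph whose nodes are bag tuples and whose edges are result tuples [10]. With two bags this is a bipartite graph, and Gupta's theorem [7] gives exactly $\delta$ disjoint covers. With $m$ bags, the closest earlier result is due to Bollobás, Pritchard, Rothvoß and Scott [3], following work on the domatic number [4]. They obtain $\delta/(\ln m+O(\ln\ln m))$ disjoint edge covers in every hypergraph with edges of size at most $m$, and show that this is optimal up to a constant factor. For a fixed query this is already $\Omega(\delta)$. Our result concerns the dependence on the query. For joins we reduce the loss from $\log m$ to $(\log m)^{1/3}$, and show that it stops growing at $m\approx\log\delta$.

Refining partial objects while keeping colours balanced is Baranyai's method [2]. We carry it out with the dependent rounding of Gandhi, Khuller, Parthasarathy and Srinivasan [6], and steer it by pessimistic estimators in the manner of Raghavan [14]. Our error sums are analogues of the local divergence [13] and the local 2-divergence [5] in discrete load balancing. Sauerwald and Sun [15] bounded the latter by a constant, and the quadratic part of our Lemma 11 is a telescoping argument of that kind. We need a finer bound that combines the two norms.

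Atserias and Kolaitis [1] show that pairwise consistent multisets over an acyclic schema are marginals of a single multiset. This yields individual witnesses, but does not keep different witnesses disjoint. Hu and Sintos [9] seek a small part of the input that produces the whole output. The join covers of [11] approximate the output in Hamming distance and are a different notion. We know of no earlier work on disjoint covers of join results.

## 2 Preliminaries

We write $\log$ for the binary and $\ln$ for the natural logarithm.

**Queries and Decompositions.** Let $Q$ be a natural join query, $\mathbf D$ a database, and $J=Q(\mathbf D)\neq\emptyset$. We call the tuples of $J$ *rows*. A *decomposition* $\mathcal T$ of $Q$ is a tree whose nodes, called *bags*, are labelled by sets of attributes. Each relation schema lies in some bag, and the bags containing any given attribute form a non-empty subtree. It follows that $J$ is the join of its projections $\pi_BJ$ onto the bags $B$. Widths play no role in this paper.

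A *bag tuple* is a tuple $t\in\pi_BJ$, tagged with its bag $B$. We write $J_t$ for the set of rows that project to $t$.

**Covers.** A set $K\subseteq J$ is *result-preserving* if it meets every $J_t$. A *cover* is an inclusion-minimal result-preserving set [10]. Every result-preserving set contains a cover.

**Tools.** Besides Hoeffding's lemma [8] and the integrality of bipartite flows, we use two published results.

**Theorem 1** (Dependent rounding [6]). *Let each edge $e$ of a bipartite graph carry a value $z_e\in[0,1]$. There are random variables $X_e\in\{0,1\}$ with $\mathbb E X_e=z_e$ such that:*

1. *at every vertex, the sum of the incident $X_e$ is always the floor or the ceiling of the sum of the incident $z_e$;*
2. *if $S$ is a set of edges with a common endpoint and $b\in\{0,1\}$, then $\Pr[X_e=b\text{ for all }e\in S]\le\prod_{e\in S}\Pr[X_e=b]$.*

**Theorem 2** (Tijdeman [16]). *There is a constant $\gamma>0$ such that for every sufficiently large real $y$, the interval $[y,\;y(1+(\ln y)^{-\gamma})]$ contains a number $2^i3^j$ with integers $i,j\ge0$.*

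## 3 Disjoint Covers for Join Queries

**Definition 3** (Degrees and Disjoint Covers). The *degree* of a bag tuple $t$ is $|J_t|$. The *minimum degree* of $(Q,\mathcal T,\mathbf D)$ is the least degree of a bag tuple. We denote by $\mathrm{cd}(Q,\mathcal T,\mathbf D)$ the largest number of pairwise disjoint covers of $J$ over $\mathcal T$.

Equivalently, $\mathrm{cd}$ is the largest number of colours with which the rows can be coloured so that every $J_t$ contains every colour. It is at most the minimum degree.

**Example 4.** Take $R(A)\bowtie S(B)$ with $R=S=\{1,\dots,\delta\}$ and bags $\{A\},\{B\}$. Colouring the row $(a,b)$ by $a+b\bmod\delta$ gives $\delta$ disjoint covers.

**Example 5.** The minimum degree is not always attained. Take
$$R(A,B,C)\bowtie S_1(A,X)\bowtie S_2(B,Y)\bowtie S_3(C,Z),$$
with the relation schemas as bags and $R=\{(0,1,1),(1,0,1),(1,1,0)\}$. In each $S_i$, the value $0$ has one partner and the value $1$ has three. There are $27$ rows, and the minimum degree is $6$.

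Any two tuples of $R$ share a $1$, whose three partners occur only with these two tuples. A cover therefore uses any two tuples of $R$ at least three times in total, and so has at least five rows. Hence $\mathrm{cd}\le5$.

**Example 6.** The join structure is essential, as a standard example shows (cf. [3]). Take a relation with $2\delta$ rows and one Boolean attribute for each set of $\delta$ rows, indicating membership in that set. Every value of every attribute occurs $\delta$ times. A subset that keeps all these values meets every set of $\delta$ rows, so it has more than $\delta$ rows. No two such subsets are disjoint.

Our main result determines the worst case for joins.

**Theorem 7.** *Let $m\ge2$ and $\delta\ge4$ be integers, and let $\ell=(\log\min\{m,\log\delta\})^{1/3}$.*

*(i) For every natural join query $Q$, decomposition $\mathcal T$ with at most $m$ bags, and database $\mathbf D$ with non-empty result and minimum degree at least $\delta$, we have $\mathrm{cd}(Q,\mathcal T,\mathbf D)=\Omega(\delta/\ell)$.*

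*(ii) There is such a triple with $\mathrm{cd}(Q,\mathcal T,\mathbf D)=O(\delta/\ell)$. Its query is acyclic, its relations have arity at most two, and its bags are the relation schemas.*

**Corollary 8.** *Over all triples with minimum degree at least $\delta\geq4$, the least possible number of disjoint covers is $\Theta(\delta/(\log\log\delta)^{1/3})$.*

The loss is caused entirely by unequal degrees.

**Proposition 9.** *If all degrees are divisible by $P$, then the rows can be coloured with $P$ colours so that each colour occurs exactly $|J_t|/P$ times in each $J_t$. In particular, if all degrees equal $\delta$, then $J$ is the disjoint union of $\delta$ covers.*

## 4 Constructing Disjoint Covers

Throughout this section, $\mathcal T$ has at most $m$ bags and all degrees are at least $\delta$.

### 4.1 Blocks and Cells

We first describe a row as a sequence of binary choices. Root $\mathcal T$ at any bag. For a non-root bag $B$, partition $\pi_BJ$ into *groups* according to the attributes shared with the parent bag. The tuples of the root bag form one group. A bag tuple $u$ agrees with exactly one group in each child bag, and we call these the groups *below* $u$.

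For each group, fix a full binary tree whose leaves are its tuples. The nodes of these trees are *blocks*, and we identify a block with its set of leaves. An inner node is a *split*. The children of a split $s$ are $s_1$ and $s_2$.

For a block $v$ in bag $B$, let $J_v=\bigcup_{t\in v}J_t$. Its *mass* is $x(v)=|J_v|/\delta\ge1$. Let $\mathrm{In}(v)$ be the projection of $J_v$ onto the attributes in the subtree rooted at $B$, and let $I(v)=|\mathrm{In}(v)|$. Since $J$ is the join of its bag projections:

- $\mathrm{In}(s)$ is the disjoint union of $\mathrm{In}(s_1)$ and $\mathrm{In}(s_2)$;
- for a tuple $u$, the set $\mathrm{In}(u)$ is in bijection with the product of the sets $\mathrm{In}(G)$ over the groups $G$ below $u$;
- $J_v$ is in bijection with the product of $\mathrm{In}(v)$ and a set that depends only on the group of $v$.

Both children of a split have mass at least one. Hence, for a child $v$ of a split $s$,
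$$\frac{I(s)}{I(v)}=\frac{x(s)}{x(v)}\ \ge\ 1+\frac1{x(v)}\ \ge\ 2^{1/x(v)}.\tag{1}$$

A *cell* is a set of rows together with a list of *pending* blocks. The first cell is $J$, with the root group pending. Whenever a pending block is a single tuple, that tuple becomes *fixed* and is replaced by the groups below it. Thus all pending blocks are splits.

*Expanding* a pending split $s$ divides a cell $\kappa$ into the cells $\kappa\cap J_{s_1}$ and $\kappa\cap J_{s_2}$, in which $s$ is replaced by $s_1$ and $s_2$ respectively. A cell is in bijection with the product of the sets $\mathrm{In}(v)$ over its pending splits $v$. A cell with nothing pending is a single row.

The *spine* of a bag tuple $t$ consists of the blocks in the bags from the root down to the bag of $t$. Put $h_t(v)=|J_v\cap J_t|/|J_v|$ for $v$ on the spine, and $h_t(v)=0$ otherwise. On the spine, this is the fraction of $\mathrm{In}(v)$ that agrees with $t$.

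A cell $\kappa$ has at most one pending split $v$ on the spine. If it has one, then $|\kappa\cap J_t|=h_t(v)|\kappa|$. If it has none, then $\kappa$ is contained in $J_t$ or disjoint from it. The spine blocks $v$ with a given row in $J_v$ form a chain, along which $I$ does not increase.

### 4.2 The Token-Split Operator

We use $P$ colours and maintain a partition of $J$ into cells. A cell $\kappa$ holds exactly $|\kappa|$ coloured *tokens*, of which $\#_c(\kappa)$ have colour $c$. Once all cells are single rows, the tokens define a colouring of $J$.

A *token-split* at $s$ expands $s$ in all current cells in which it is pending. It divides the tokens of each such cell between the two new cells according to their sizes. Let $\alpha=I(s_1)/I(s)$, and let $M_c$ be $\alpha$ times the number of tokens of colour $c$ in the expanded cells. The *error* $\xi_c$ is the number of tokens of colour $c$ sent to the $s_1$-side, minus $M_c$.

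**Lemma 10.** *There is a random token-split with the following properties.*

*(a) Each $\xi_c$ has mean zero and lies in a fixed interval of length one. If $M_c$ is an integer, then $\xi_c=0$.*

*(b) Let $w_1,\dots,w_P$ be $\beta$-Lipschitz functions, $\beta>0$, that are all non-decreasing or all non-increasing. Then for $u>0$,*
$$\Pr\Big[\sum_c w_c(\xi_c)\ge\sum_c\mathbb E\,w_c(\xi_c)+\beta u\Big]\le e^{-2u^2/P}.$$

To follow a bag tuple $t$, define
$$N_c(t)=\sum_{\kappa}\#_c(\kappa)\,\frac{|\kappa\cap J_t|}{|\kappa|},\qquad g_s(t)=\frac{h_t(s_1)-h_t(s_2)}{x(t)}.$$
At the end, $N_c(t)$ is the number of rows of colour $c$ in $J_t$. We have $h_t(s)=\alpha h_t(s_1)+(1-\alpha)h_t(s_2)$, and expanding a split off the spine does not change the fraction of a cell that lies in $J_t$. Therefore
$$\text{a token-split at }s\text{ changes }N_c(t)/x(t)\text{ by }g_s(t)\,\xi_c.\tag{2}$$

The next lemma controls the coefficients in (2), regardless of the depth of $\mathcal T$.

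**Lemma 11.** *Let $a>0$.*

*(a) For every bag tuple $t$, the splits can be classified as* steep *or* flat *so that*
$$\sum_{s\text{ steep}}|g_s(t)|\le\frac2a+2\qquad\text{and}\qquad\sum_{s\text{ flat}}g_s(t)^2\le8a.$$

*(b) For every bag tuple $t$, the sum of $|g_s(t)|$ over the splits with $I(s)<\delta^2$ is at most $2\log\delta$.*

*(c) If $I(s)<\delta^2$, then $g_s(t)\ne0$ for at most $2\delta^2$ tuples $t$ that are children of splits.*

Part (a) explains the exponent. Suppose $N_c(t)/x(t)$ starts near $C$, and take $a=8/C$. The steep splits cost about $C/4$ at worst. The flat splits have total variance $O(1/C)$, so they cost a further $C/4$ with probability only $e^{-\Omega(C^3)}$. Parts (b) and (c) let us avoid a union bound over the whole database.

### 4.3 The Construction

Assume that $\delta$ exceeds a suitable absolute constant, and set
$$r=4+\min\{m,2\log\delta\},\qquad C=16(\ln r)^{1/3},\qquad p=\Big\lfloor\frac{\delta}{2C}\Big\rfloor,\qquad P=2p.$$
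Then $C\ge16$, $\delta/P\ge C$, and $p=\Omega(\delta/\ell)$. Half of the colours are *main* colours, and the others are *reserve* colours. The construction has three phases.

**Seeding.** Start from $J$, without tokens. While some cell has size at least $\delta^2$, expand in that cell a pending split with the smallest value of $I$. The resulting cells are *seeds*. A seed is *thick* if its size is at least $\delta$, and *thin* otherwise.

Suppose a cell $\kappa$ of size at least $\delta^2$ has two or more pending splits. The expanded one has $I(s)\le\sqrt{|\kappa|}$, so both new cells have size at least $\delta$. Hence a thin seed comes from a cell whose only pending split $s$ has $I(s)\ge\delta^2$. It corresponds to a child $v$ of $s$ with $I(v)<\delta$, which we call its *source*.

Give each thick seed tokens whose colour counts differ by at most one. For each source, do the same for all thin seeds with that source taken together.

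A bag tuple $t$ is *easy* if $J_t$ contains a thick seed. Since $P\le\delta$, such a $J_t$ will contain all colours. A *target* is a bag tuple that is not easy and is a child of a split.

**Lemma 12.** *(a) After seeding, $N_c(t)/x(t)\ge\delta/P-2$ for every target $t$ and colour $c$.*

*(b) For every row $\omega$, the sum of $1/x(t)$ over the targets $t$ with $\omega\in J_t$ is at most $r$.*

**Rounding.** Apply a token-split at every split with $I(s)<\delta^2$. Proceed top-down, by the depth of the bag and then by the depth within the group's tree. A processed split never becomes pending again, so this ends with a colouring of $J$.

**Lemma 13.** *The token-splits can be chosen so that, for every target $t$, all but at most $P/r$ colours occur on at least $|J_t|/(4P)$ rows of $J_t$.*

**Repair.** By Lemmas 12(b) and 13, each target can be given $\lfloor P/r\rfloor$ reserve-coloured rows of its own. We recolour these with the main colours that the target lacks. Each main colour class is then result-preserving, which gives Theorem 7(i). Appendix A.5 has the details.

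## 5 Results with Few Disjoint Covers

We now construct results in which every cover is large compared with $|J|$ divided by the minimum degree. The query encodes a game on a segment. A cover distributes its rows over subintervals, and an adversary repeatedly cuts an interval and chooses the order of the two pieces. Since the numbers of rows are integers, one of the two orders puts too few rows on the left. The query has a branch for each choice.

Fix an integer $k\ge1$, and set
$$L=9k+4,\qquad T=4kL+L^2,\qquad V_\tau(y)=ky-\frac{y(L-y)}9+\frac{T-\tau}4\quad(0\le\tau\le T).$$
The *windows of round $\tau$* are the open intervals $(i,i+1)$ with integers $1\le i\le L-2$ and $i\equiv\tau\pmod 2$.

**The game tree.** Each node has a finite set of *breakpoints* in $[0,L]$, including $0$ and $L$. These divide $[0,L]$ into the node's *intervals*. The root starts round $0$, and its inner breakpoints are the midpoints of the windows of round $0$. A node $\nu$ in round $\tau<T$ has children as follows.

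- *Cut.* Suppose some window of round $\tau+1$ contains no breakpoint. Let $[y,y']$ be the interval containing the leftmost such window, and let $d=\lfloor V_\tau(y')\rfloor-\lfloor V_\tau(y)\rfloor$. Put $\alpha=\frac12$ if $d$ is odd or zero, and $\alpha=\frac12+\frac1{2|d|}$ otherwise. There are two children $\nu'$ and $\nu''$, both in round $\tau$. They add the breakpoints $z'=y+\alpha(y'-y)$ and $z''=y+(1-\alpha)(y'-y)$ respectively.
- *Merge.* Otherwise there is one child, which starts round $\tau+1$. It keeps only $0$, $L$, and the breakpoints in the windows of round $\tau+1$.

Nodes that start round $T$ are leaves. Note that $\frac12\le\alpha\le\frac34$, and that $\alpha d\in\mathbb Z+\frac12$ whenever $d\neq0$.

**The query.** Each node $\nu$ has an attribute $X_\nu$, whose values are the intervals of $\nu$.

For a cut, one relation over $(X_\nu,X_{\nu'})$ pairs each interval with its pieces. A second relation over $(X_{\nu'},X_{\nu''})$ is the bijection that maps $[y,z']$ to $[z'',y']$, maps $[z',y']$ to $[y,z'']$, and fixes all other intervals. For a merge, one relation pairs each interval with the merged interval that contains it.

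These binary relations form a tree on the attributes, so their join is acyclic. Its bags are the relation schemas.

**Lemma 14.** *The game tree has $2^{O(k^3)}$ nodes, and all intervals have length at least $1/4$. Any multiset of rows in which every value of every attribute occurs has more than $kL$ elements.*

It remains to make the number of rows through an interval roughly proportional to its length, without creating tuples of small degree. We attach further relations that give each value one, two or three partners.

**Lemma 15.** *The query and database can be extended by binary relations, each joining some $X_\nu$ to a fresh attribute, so that the following holds. Every row of the original result extends to a row of the new result $J$. The number $m_k$ of relations and the minimum degree $\delta_k$ satisfy*
$$m_k\le2^{O(k^3)},\qquad\log\delta_k\le2^{O(k^3)},\qquad\delta_k\ge\frac{|J|}{33L}.$$

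By Lemma 14, every cover of $J$ has more than $kL$ rows. Hence there are at most $|J|/(kL)\le33\,\delta_k/k$ disjoint covers. Padding to prescribed values of $m$ and $\delta$ gives Theorem 7(ii).

## 6 Conclusion

The minimum degree determines the number of disjoint covers of a join result up to a factor $O((\log\log\delta)^{1/3})$, and this factor is optimal in the worst case. Covers of functional aggregate queries are defined in [10] as covers of a join of bag functions, so Theorem 7(i) also applies to that join.

Two questions remain open. Our hard instances use branching decompositions, and we do not know whether the loss is bounded when the decomposition is a path. Our construction also colours all rows explicitly, and it would be useful to produce any one of the disjoint covers in time close to its size.

## References

[1] A. Atserias and P. G. Kolaitis. Structure and complexity of bag consistency. In *PODS*, 2021.

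[2] Zs. Baranyai. On the factorization of the complete uniform hypergraph. In *Infinite and Finite Sets*, North-Holland, 1975.

[3] B. Bollobás, D. Pritchard, T. Rothvoß, and A. Scott. Cover-decomposition and polychromatic numbers. *SIAM J. Discrete Math.*, 27(1), 2013. arXiv:1009.6144.

[4] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.*, 32(1), 2002.

[5] T. Friedrich and T. Sauerwald. Near-perfect load balancing by randomized rounding. In *STOC*, 2009.

[6] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 53(3), 2006.

[7] R. P. Gupta. An edge-coloration theorem for bipartite graphs with applications. *Discrete Math.*, 23, 1978.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

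[9] X. Hu and S. Sintos. Finding smallest witnesses for conjunctive queries. In *ICDT*, 2024.

[10] A. Kara and D. Olteanu. Covers of query results. In *ICDT*, 2018. arXiv:1709.01600.

[11] S. Li, S. V. Mani Jayaraman, and A. Rudra. Covering the relational join. arXiv:2003.09537, 2020.

[12] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Comput.*, 26(2), 1997.

[13] Y. Rabani, A. Sinclair, and R. Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. In *FOCS*, 1998.

[14] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.*, 37(2), 1988.

[15] T. Sauerwald and H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. In *FOCS*, 2012. arXiv:1201.2715.

[16] R. Tijdeman. On the maximal distance between integers composed of small primes. *Compositio Math.*, 28(2):159–162, 1974.

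## A Proofs for the Construction of Disjoint Covers

### A.1 Proof of Lemma 10

*Construction.* Form a bipartite graph. One side consists of the colours. The other consists of the cells in which $s$ is pending and an extra vertex $*$. The edge $(\kappa,c)$ carries the fractional part of $\alpha\#_c(\kappa)$. The edge $(*,c)$ carries $z_c=\lceil M_c\rceil-M_c$.

The values at a cell $\kappa$ have an integer sum, because $\alpha|\kappa|$ is an integer. The values at a colour have an integer sum by the choice of $z_c$. Apply Theorem 1, and send $\lfloor\alpha\#_c(\kappa)\rfloor+X_{\kappa,c}$ tokens of colour $c$ from $\kappa$ to its $s_1$-side. This is at most $\lceil\alpha\#_c(\kappa)\rceil\le\#_c(\kappa)$.

Integer sums are preserved. So the $s_1$-side of $\kappa$ receives exactly $\alpha|\kappa|$ tokens, and $\xi_c=z_c-X_{*,c}$. This proves (a).

*Tail bound.* We follow the argument of [12]. Up to an additive constant, $w_c(\xi_c)=b_cY_c$ with $0\le b_c\le\beta$. Here either $Y_c=X_{*,c}$ for all $c$, or $Y_c=1-X_{*,c}$ for all $c$.

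For $\theta>0$ we have $e^{\theta b_cY_c}=1+(e^{\theta b_c}-1)Y_c$. Expanding the product and using Theorem 1(2) at $*$ gives
$$\mathbb E\prod_ce^{\theta b_cY_c}\le\prod_c\mathbb E\,e^{\theta b_cY_c}\le\exp\Big(\theta\sum_cb_c\,\mathbb EY_c+\frac{\theta^2\beta^2P}8\Big),$$
where the last step is Hoeffding's lemma. Markov's inequality with $\theta=4u/(\beta P)$ proves (b). ∎

### A.2 Proof of Lemma 11

Fix $t$ and write $g_s=g_s(t)$. Splits off the spine have $g_s=0$, and we call them flat. Give each spine block the *value* $f(v)=h_t(v)/x(t)$, so that
$$x(v)f(v)=\frac{|J_v\cap J_t|}{|J_t|}.\tag{3}$$

*A sweep along the spine.* We maintain a family of blocks that partitions the tuples of one spine bag. It starts as the root group. We repeatedly replace a split by its two children. When only single tuples remain, we move to the groups of the next spine bag. We stop at the tuples of the bag of $t$. Every spine split is replaced exactly once.

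Let $F(\theta)$ be the total mass of the current blocks with value greater than $\theta$. By (3), $\int_0^\infty F=\sum_vx(v)f(v)=1$ throughout.

Moving to the next bag does not change $F$. Indeed, all tuples that have a given group $G$ below them have value $f(G)$, and their masses sum to $x(G)$.

At a split $s$, a block of mass $x$ and value $f$ is replaced by blocks of masses $x_1,x_2\ge1$ and values $f_1\ge f_2$, where we relabel the children if needed. We have $x=x_1+x_2$, $xf=x_1f_1+x_2f_2$, and $|g_s|=f_1-f_2$.

Let $\varphi\ge0$ be convex with $\varphi(0)=0$. The sum $\sum_vx(v)\varphi(f(v))$ starts non-negative and ends at $x(t)\varphi(1/x(t))\le\varphi(1)$. Therefore
$$\sum_s\big(x_1\varphi(f_1)+x_2\varphi(f_2)-x\varphi(f)\big)\le\varphi(1),\tag{4}$$
and every term on the left is non-negative.

*Proof of (a).* We distinguish three kinds of spine splits.

**Case 1: $f<a$ and $f_1\le2a$.** These splits are flat. Let $\varphi(y)=y^2$ on $[0,2a]$, continued linearly with slope $4a$. The term of such a split in (4) is $g_s^2x_1x_2/x\ge g_s^2/2$. Since $\varphi(1)\le4a$, we get $\sum g_s^2\le8a$.

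**Case 2: $f<a$ and $f_1>2a$.** These splits are steep. Let $\varphi(y)=\max\{y-a,0\}$. The term of such a split in (4) is $x_1(f_1-a)\ge f_1/2\ge|g_s|/2$. Hence $\sum|g_s|\le2$.

**Case 3: $f\ge a$.** These splits are steep too. Define
$$\psi(y)=\int_0^y\max\{1/a-u,\,0\}\,du,\qquad\Psi=\int_0^\infty\psi(F(\theta))\,d\theta.$$
The function $\psi$ is concave and $0\le\psi(y)\le y/a$. So $0\le\Psi\le1/a$ throughout the sweep.

Consider any spine split, and let $F_0=F(f)$ just before it is replaced. On $[f,f_1)$, the function $F$ is at most $F_0$ and increases by $x_1$. On $[f_2,f)$, it is at least $F_0+x$ and decreases by $x_2$. Elsewhere it is unchanged. By concavity, $\Psi$ increases by at least
$$(f_1-f)\big(\psi(F_0+x_1)-\psi(F_0)\big)-(f-f_2)\big(\psi(F_0+x)-\psi(F_0+x_1)\big).$$
We have $(f_1-f)x_1=(f-f_2)x_2=|g_s|x_1x_2/x$. So this expression equals
$$|g_s|\,\frac{x_1x_2}x\,(A_1-A_2),$$
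where $A_1$ and $A_2$ are the average slopes of $\psi$ on $[F_0,F_0+x_1]$ and $[F_0+x_1,F_0+x]$. Since $A_1\ge A_2$, the potential $\Psi$ never decreases.

If $f\ge a$, then the blocks of value at least $f$ have total mass at most $1/a$. Hence $F_0+x\le1/a$, and $\psi'(u)=1/a-u$ on both intervals. This gives $A_1-A_2=x/2$, so $\Psi$ increases by at least $|g_s|x_1x_2/2\ge|g_s|/2$. The splits of Case 3 thus satisfy $\sum|g_s|\le2/a$.

*Proof of (b).* We have $|g_s|\le f(s_1)+f(s_2)$. By (3), the sum in (b) is at most the average, over $\omega\in J_t$, of $\sum1/x(v)$. Here $v$ ranges over the children of spine splits $s$ with $I(s)<\delta^2$ and $\omega\in J_v$.

These blocks lie on one chain, along which $I$ does not increase. So the corresponding ratios $I(s)/I(v)$ have product less than $\delta^2$. By (1), $\sum1/x(v)\le2\log\delta$.

*Proof of (c).* Call a block *reachable* from $v$ if it is obtained from $v$ by repeatedly passing from a split to a child, or from a tuple to a group below it. Let $\sigma(v)$ be the number of splits reachable from $v$, including $v$ itself if it is a split.

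We claim that $\sigma(v)\le I(v)-1$, by induction from the bottom. For a split,
$$\sigma(s)\le1+\sigma(s_1)+\sigma(s_2)\le I(s)-1.$$
For a tuple $u$, with $G$ ranging over the groups below it,
$$\sigma(u)\le\sum_G(I(G)-1)\le\prod_GI(G)-1=I(u)-1.$$

If $g_s(t)\ne0$ and $t$ is a child of a split, then that split is reachable from $s$. There are at most $2\sigma(s)<2\delta^2$ such tuples $t$. ∎

### A.3 Proof of Lemma 12

Every cell of size at least $\delta$ that occurs during seeding contains a thick seed. To see this, keep following the larger half until the size is below $\delta^2$. If any step is taken, the final size is at least $\delta^2/2\ge\delta$. Consequently,
$$\text{for a target }t,\text{ no seeding cell of size at least }\delta\text{ is contained in }J_t.\tag{5}$$

*Proof of (a).* A thick seed $\kappa$ has $\#_c(\kappa)\ge|\kappa|/P-1$. It contributes at least $|\kappa\cap J_t|(1/P-1/\delta)$ to $N_c(t)$.

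A thin seed $\kappa$ with source $v$ has $|\kappa\cap J_t|=h_t(v)|\kappa|$. This is clear if $v$ is on the spine. Otherwise, the cell from which $\kappa$ arose has no pending split on the spine. By (5) that cell is disjoint from $J_t$, so both sides are zero. The thin seeds with source $v$ therefore contribute at least $\sum_\kappa|\kappa\cap J_t|/P-h_t(v)$.

Along a chain, $I$ can drop from at least $\delta^2$ to below $\delta$ only once. So each row lies in $J_v$ for at most one source $v$ on the spine. Summing over these sources,
$$\sum_vh_t(v)\le\sum_v\frac{|J_v\cap J_t|}{\delta}\le x(t).$$
Altogether, $N_c(t)\ge|J_t|/P-2x(t)$.

*Proof of (b).* The sum has at most $m$ terms, each at most one. We show that it is also at most $1+2\log\delta$.

Follow the cells containing $\omega$ from $J$ to its seed, and continue expanding until only $\omega$ remains. A target $t$ with $\omega\in J_t$ becomes fixed when its parent split is expanded, and the resulting cell lies in $J_t$. Different targets correspond to different expansions.

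By (5), this expansion either creates the seed or comes later. The first possibility accounts for at most one target. The later expansions reduce the size from less than $\delta^2$ to one. By (1), the expansion that fixes $t$ divides the size by at least $2^{1/x(t)}$. So the remaining targets contribute at most $2\log\delta$. ∎

### A.4 Proof of Lemma 13

Put $a=8/C$, $\lambda=C^2/64$, and $u=\sqrt{P\ln(2\delta)}$. Then
$$e^{\lambda^2a}=e^{C^3/512}=r^8\qquad\text{and}\qquad e^{-\lambda C/4}=e^{-C^3/256}=r^{-16}.$$
For each target, classify the splits by Lemma 11(a).

*Weights.* For each target $t$ and colour $c$ we keep a weight $W_c(t)$, initially $e^{-\lambda C/4}$. A weight that has reached $1$ stays at $1$. Any other weight is updated, at each token-split that is flat for $t$, to
$$\min\{1,\;W_c(t)\,e^{-\lambda g_s(t)\xi_c}\}.$$
Let $\Phi(t)=\sum_cW_c(t)$.

*Choosing one token-split.* Suppose that $s$ is flat for $t$ and that $g=g_s(t)\ne0$. The new weights are functions of the errors $\xi_c$. They are monotone in a common direction. They are also $\lambda|g|$-Lipschitz, because $y\mapsto\min\{1,We^y\}$ is $1$-Lipschitz.

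By Lemma 10(a) and Hoeffding's lemma, the expected new weight is at most $e^{\lambda^2g^2/8}$ times the old one. By Lemma 10(b), the inequality
$$\Phi_{\text{new}}(t)\le e^{\lambda^2g^2/8}\,\Phi_{\text{old}}(t)+\lambda|g|u\tag{6}$$
fails with probability at most $e^{-2\ln(2\delta)}=1/(4\delta^2)$.

By Lemma 11(c), at most $2\delta^2$ targets are affected by $s$. So some outcome satisfies (6) for all of them, and we choose that outcome.

*The final weights.* Iterating (6) and applying Lemma 11(a) and (b) gives
$$\Phi(t)\le e^{\lambda^2a}\big(Pe^{-\lambda C/4}+2\lambda u\log\delta\big)=Pr^{-8}+2r^8\lambda u\log\delta.$$
Since $r\le4+2\log\delta$, the last term is at most $\sqrt P\,(\log\delta)^{O(1)}$. Also $P\ge\delta/(\log\delta)^{O(1)}$. For $\delta$ above an absolute constant, it follows that $\Phi(t)\le P/r$. Hence at most $P/r$ colours end with weight $1$.

*The other colours.* Suppose that $W_c(t)<1$ at the end. This weight was never truncated, so the sum of $g_s(t)\xi_c$ over the processed flat splits exceeds $-C/4$. Since $|\xi_c|\le1$, the steep splits contribute at least $-(C/4+2)$. By (2) and Lemma 12(a),
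$$\frac{N_c(t)}{x(t)}\ \ge\ \frac\delta P-4-\frac C2\ \ge\ \frac\delta P-\frac{3C}4\ \ge\ \frac{\delta}{4P}.$$
This is the claim $N_c(t)\ge|J_t|/(4P)$. ∎

### A.5 Proof of Theorem 7(i)

If $\delta$ is below the absolute constant required above, a single cover suffices. Otherwise take the colouring from Lemma 13.

*Private rows for the targets.* Since $r\ge4$, each target $t$ has at least $P/2-P/4$ reserve colours that each occur at least $|J_t|/(4P)$ times in $J_t$. So $J_t$ contains at least $|J_t|/16$ reserve rows.

Let each reserve row give a share $1/(r\,x(t))$ to every target $t$ whose set $J_t$ contains it. By Lemma 12(b), no row gives more than one in total. Each target receives at least $\delta/(16r)\ge P/r$.

By the integrality of bipartite flows, we can assign $\lfloor P/r\rfloor$ reserve rows of $J_t$ to each target $t$, with no row assigned twice. A target lacks at most $\lfloor P/r\rfloor$ main colours. Recolour its assigned rows with these colours. No row loses a main colour in this step.

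*Every $J_t$ contains all main colours.* This now holds for targets and for easy tuples. Any other bag tuple $t$ is alone in its group. It is not in the root bag, since then $J_t=J$ would make it easy. So $J_t\supseteq J_{t'}$ for some tuple $t'$ of the parent bag, and the claim follows by induction from the root.

The $p$ main colour classes are thus disjoint and result-preserving. Each contains a cover, and $p=\Omega(\delta/\ell)$. ∎

### A.6 Proof of Proposition 9

Give the cell $J$ exactly $|J|/P$ tokens of each colour. Apply the token-split of Lemma 10 at all splits, top-down. We show by induction that, when a block $v$ is reached, the cells that partition $J_v$ hold $|J_v|/P$ tokens of each colour.

This holds for the root group. At a split $s$ it gives $M_c=|J_{s_1}|/P$, which is an integer. Hence $\xi_c=0$, and the claim passes to both children. For a non-root group $G$, the set $J_G$ is a disjoint union of sets $J_{t'}$ over tuples $t'$ of the parent bag, so the claim passes to $G$.

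If all degrees equal $P=\delta$, then each colour class contains each bag tuple exactly once. It is therefore minimal, and so a cover. ∎

## B Proofs for the Matching Upper Bound

### B.1 Proof of Lemma 14

*Size of the tree.* We show by induction that, at the start of round $\tau$, there is exactly one inner breakpoint in each window of round $\tau$ and none elsewhere.

If this holds, all intervals have lengths in $(1,3)$. Each of them meets at most one window of round $\tau+1$, and then contains it. Cuts made for that window stay within the interval and stop once a breakpoint lands in the window. So the merge re-establishes the property for round $\tau+1$.

An interval that is cut contains a window, so its length lies in $[1,3)$. Each piece has between $1/4$ and $3/4$ of that length. Thus all intervals have length at least $1/4$. Since $3(3/4)^4<1$, each window needs at most four cuts.

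The depth of the tree is at most $T(4L+1)=O(k^3)$, and each node has at most two children.

*An invariant.* Suppose that $K$ is a multiset of at most $kL$ rows in which every value occurs. For a breakpoint $y$ of $\nu$, let $K_\nu(y)$ be the number of elements of $K$ whose $X_\nu$-value lies in $[0,y]$. By the definition of the relations, passing to a child does not change this number at a common breakpoint.

We descend the tree while maintaining two conditions at each node $\nu$ in round $\tau$:

- $K_\nu(y)\le V_\tau(y)$ at every breakpoint $y$;
- $K_\nu(y)\le V_{\tau+1}(y)$ at every breakpoint created by a cut in this round.

The first condition holds at the root, because $V_0\ge T/4-L^2/36\ge kL$ on $[0,L]$. It always holds at $0$ and $L$, because $V_\tau(0)\ge0$ and $V_\tau(L)\ge kL$. The inner breakpoints kept by a merge were all created in the round just ended, so merges preserve the invariant.

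*Cuts.* Let $U=\lfloor V_\tau(y)\rfloor$ and $U'=\lfloor V_\tau(y')\rfloor$. Let $H$ be the affine function with $H(y)=U$ and $H(y')=U'$. The relation over $(X_{\nu'},X_{\nu''})$ exchanges the two pieces, so
$$K_{\nu'}(z')+K_{\nu''}(z'')=K_\nu(y)+K_\nu(y')\le U+U'=H(z')+H(z'').$$

If $d\ne0$, then $H(z')$ and $H(z'')$ both lie in $\mathbb Z+\frac12$. Hence $K_{\nu'}(z')\le H(z')-\frac12$ or $K_{\nu''}(z'')\le H(z'')-\frac12$.

If $d=0$, we use that the piece $[z',y']$ occurs in $K$. This gives $K_{\nu'}(z')\le U'-1=H(z')-1$.

In either case, some child has a new breakpoint $z$ at which the count is at most $H(z)-\frac12$. We move to that child.

The function $H$ lies below the chord of $V_\tau$ over $[y,y']$. At $z$, this chord exceeds $V_\tau$ by $(z-y)(y'-z)/9\le1/4$. So the count at $z$ is at most $V_\tau(z)-\frac14=V_{\tau+1}(z)$, as required.

*Contradiction.* We eventually reach a leaf. It has a breakpoint $y\in(1,3)$, at which the count is at most
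$$V_T(y)=y\Big(k-\frac{L-y}9\Big)<0.$$
This is impossible. ∎

### B.2 Proof of Lemma 15

Let $n=2^{O(k^3)}$ be the number of nodes of the game tree. Note that $n\ge T\ge L$.

*Ideal weights.* Generate a row at random as follows. Choose the root interval with probability proportional to its length. At each cut at which the current interval is the one being cut, choose its piece in $\nu'$ with probability proportional to length. All other values are then determined.

By induction, each $X_\nu$ equals an interval $A$ with probability $|A|/L$. Each input tuple has the probability of the shorter of its two intervals, which is at least $1/(4L)$.

The probability of a row $\omega$ is a product $q(\omega)=\prod_\nu q_\nu(\omega(X_\nu))$. At the root, $q_\nu(A)=|A|/L$. On the two new pieces of a first child $\nu'$ of a cut, the factor is $\alpha$ or $1-\alpha$. All other factors are $1$. Every factor lies in $[1/L,1]$.

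*Integer weights.* By Theorem 2, there is a number $Z$ with $\ln Z\le n^{O(1)}$ such that, for all $\nu$ and $A$, we can choose an integer $w_\nu(A)=2^i3^j$ with
$$Zq_\nu(A)\le w_\nu(A)\le e^{1/n}Zq_\nu(A).$$
Both exponents are at most $M=\lceil\log(eZ)\rceil$.

Attach $2M$ binary relations to each $X_\nu$, each with its own fresh attribute. A value $A$ with $w_\nu(A)=2^i3^j$ has two partners in $i$ of the first $M$ relations, and three partners in $j$ of the last $M$. It has one partner in each of the others. The query remains acyclic, and $m_k\le n+2Mn=2^{O(k^3)}$.

*Degrees.* An original row $\omega$ has $\prod_\nu w_\nu(\omega(X_\nu))$ extensions. This number lies between $Z^nq(\omega)$ and $eZ^nq(\omega)$. Hence $|J|\le eZ^n$, and $\log\delta_k\le\log|J|\le2^{O(k^3)}$.

Every original input tuple, and every value of every $X_\nu$, occurs in at least $Z^n/(4L)$ rows. A tuple of a new relation occurs in at least a third of the rows that contain its $X_\nu$-value. Therefore
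$$\delta_k\ge\frac{Z^n}{12L}\ge\frac{|J|}{33L}.\qquad∎$$

### B.3 Proof of Theorem 7(ii) and Corollary 8

By Lemma 15, there is a constant $b$ such that $m_k+1\le2^{bk^3}$ and $\log\delta_k\le2^{bk^3}$ for all $k\ge1$. Let $k=\lfloor\ell/b^{1/3}\rfloor$. If $k=0$, then $\ell=O(1)$ and Example 4 suffices.

Otherwise $k=\Omega(\ell)$, $m_k+1\le m$, and $\delta_k\le\delta$. Let $J$ be the result from Lemma 15, and put $u=\lceil\delta/\delta_k\rceil$. Take $u$ copies of the database over disjoint domains. The query is connected, so its result consists of $u$ disjoint copies of $J$. Then add one unary relation with $u$ tuples over a fresh attribute.

The new result has $u^2|J|$ rows. The old bag tuples have degree at least $u\delta_k\ge\delta$. The new ones have degree $u|J|\ge\delta$.

By Lemma 14, every cover has more than $kL$ rows over each of the $u$ copies. The number of disjoint covers is therefore at most
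$$\frac{u^2|J|}{ukL}\le\frac{33\,u\,\delta_k}{k}\le\frac{66\,\delta}{k}=O(\delta/\ell).$$

For Corollary 8, the lower bound follows from Theorem 7(i), since $\ell\le(\log\log\delta)^{1/3}$ for every $m$. The upper bound is Theorem 7(ii) with $m=\lceil\log\delta\rceil$. ∎
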